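# The Limits of Smooth Boosting for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a regression algorithm that is only guaranteed to work on large subsets of a distribution can be boosted to Bayes optimality. The weak learning condition of Globus-Harris, Harrison, Kearns, Roth and Sorrell asks for an improvement of $\gamma$ over the best constant, whenever one is possible, on every set of mass greater than $\rho$. In classification, $\rho$ can be taken independent of $\gamma$. We show that in regression there is a threshold at $\rho=\Theta(\sqrt\gamma)$. Below it, their algorithm LSBoost has excess error $O(\gamma+\rho/\sqrt\gamma)$. Above it, we construct distributions on which linear regression in $n$ dimensions satisfies the condition, yet an exactly multicalibrated model has constant excess error. Every statistical query algorithm needs cost $n^{\Omega(\log\kappa/\log\log\kappa)}$ to get below a fixed constant on these distributions, where $\kappa=\rho/\sqrt\gamma$. We then show that the term $\rho/\sqrt\gamma$ is optimal at every scale if the condition is given a factor two of slack. Finally, we show that a second independent label for each example removes the obstruction, and give a booster with excess error $O(\gamma+\rho)$.

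## 1 Introduction

We ask how much of the data a weak regression algorithm may insist on seeing before it stops being useful for boosting. The question comes from Globus-Harris et al. (2023), henceforth GHKRS. Their $(\gamma,\rho)$-weak learning condition concerns sets of mass greater than $\rho$. Whenever the Bayes optimal predictor beats the best constant on such a set by more than $\gamma$ in squared error, some function in the class $\mathcal H$ must do so as well.

Their theorem relating multicalibration to accuracy takes $\rho=\gamma/m$ for a model with $m$ level sets. They run their algorithm LSBoost with $m=2/\gamma^2$, so the weak learner is asked to succeed on sets of mass about $\gamma^3$. We determine how far $\rho$ can be raised, both for multicalibration and for arbitrary efficient statistical query algorithms.

**Smooth Boosting.** In noiseless classification, a weak learner that works on all reweightings of mass at least $\rho$ can be boosted to error $\rho$, however small its advantage (Impagliazzo, 1995; Klivans and Servedio, 2003; Servedio, 2003). The advantage affects only the running time. This is called smooth boosting, and it underlies applications of boosting to hard-core sets and noise tolerance. The analogous statement for regression would be that excess error $O(\gamma+\rho)$ is attainable in time polynomial in $1/\gamma$. We show that this fails, even when $\mathcal H$ consists of linear functions.

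**Why Regression Is Different.** Suppose that $\mathbb E[y\mid x]=u+\ell$, where $u$ is an evenly spread feature that the learner can see and $\ell$ is a residual that is hard to learn. On a set of mass $\rho$, the feature $u$ has variance $\Omega(\rho^2)$. If $\rho\gg\sqrt\gamma$ and the set was chosen without knowledge of $\ell$, the weak learner can keep its promise by returning $u$. This teaches the booster nothing.

That observation is not yet a lower bound. The weak learning condition also covers sets on which $u$ and $\ell$ cancel, and there $\mathcal H$ must contain a hypothesis that uses $\ell$. Our main task is to make all of these hypotheses exist, as linear functions, while keeping them undetectable.

### 1.1 Our Results

Write $\kappa=\rho/\sqrt\gamma$. First, in Section 3, we show that exactly multicalibrated models and the output of LSBoost have excess error $O(\gamma+\kappa)$. The bound does not depend on the number of level sets. In particular, $\rho=\gamma^{3/2}$ suffices for the $O(\gamma)$ accuracy that GHKRS aim for.

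Section 4 contains our main result. For every large $\kappa$, we construct distributions on which linear functions in $n$ dimensions satisfy the condition of GHKRS exactly as they state it, and on which an exactly multicalibrated model has excess error at least $1/256$. A statistical query algorithm needs cost
$$n^{\Omega(\log\kappa/\log\log\kappa)}$$
to get below $1/512$. A second setting of the parameters shows that excess error below $1/(3\sqrt\kappa)$ costs $n^{\Omega(\kappa)}$. Thus, for small $\gamma$, boosting succeeds when $\kappa\to0$, and no polynomial cost statistical query algorithm succeeds when $\kappa\to\infty$.

In Section 5 we turn to $\kappa<1$. Suppose the weak learner need only gain $\gamma$ where the Bayes optimal predictor gains $2\gamma$. Then excess error $\Omega(\kappa)$ is unavoidable, for multicalibration and for statistical query algorithms of any fixed polynomial cost. So the term $\kappa$ and the exponent $3/2$ are both optimal. We also explain why some slack is natural. Without it, on a nonatomic distribution, the condition with $\kappa<1$ forces the Bayes optimal predictor to be linear or nearly constant.

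Finally, in Section 6, we give a smooth booster for examples that carry two independent labels. It reaches excess error $O(\gamma+\rho)$ without relabelling, assuming that the weak learner succeeds on reweightings as well as on sets. All of our hard instances satisfy this assumption.

Our computational lower bounds are for statistical query algorithms only. The statements about multicalibrated models involve no computational restriction. As in the main text of GHKRS, we describe our algorithms as having direct access to the distribution.

### 1.2 Additional Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). Boosting to the conditional mean by splitting and merging level sets goes back to Kalai (2004), and was connected to multicalibration by Gopalan et al. (2022). The bucketing argument in Section 3 is in the spirit of these merge steps and of Gopalan et al. (2023).

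The closest earlier result is the converse in Theorem 5.4 of GHKRS. It turns a violation of weak learning on a set of mass $\rho$ into an approximately multicalibrated model with excess error at least $\gamma\rho$. Our instances satisfy the condition, have excess error of order $\min\{1,\rho/\sqrt\gamma\}$, and are hard for algorithms other than multicalibration. Recent work on multicalibration boosting studies convergence and discretization (Haimovich et al., 2026; Ye and Li, 2026; Globus-Harris and Livni Navon, 2026). We know of no earlier result showing that $\rho$ must depend on $\gamma$.

Noarov and Roth (2026) obtain squared error guarantees from a smooth weak learning condition. Their condition is imposed on the realized labels, so it forces the error itself to be small, rather than the excess error. Blanc et al. (2024) prove sample complexity lower bounds for smooth boosting in classification. Dwork et al. (2023) prove a hard-core lemma for real valued functions, which concerns the existence of a small accurate model rather than the cost of finding one.

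Kalai and Servedio (2005) and Diakonikolas et al. (2021) show that black-box boosters cannot push classification error below the noise rate. The weak learners in their lower bounds need only beat random guessing. Ours beat the best constant, and can be boosted when $\rho$ is small.

Our construction borrows from the lower bounds for Massart halfspaces of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). From them we take periodic slabs in a hidden direction, labels that change in a central window, and polynomial features. Their instances do not serve our purpose, since they are designed so that linear functions have negligible advantage on the whole domain. The new ingredients are the visible shift $u$ and an exact cancellation of all low order correlations by a label perturbation proportional to the slab width. This proportionality is what locates the threshold at $\sqrt\gamma$.

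Johnson et al. (2024) and Ahdritz et al. (2025) use repeated labels to estimate how far a model is from the true conditional distribution. Section 6 uses such an estimate to steer a booster.

## 2 Preliminaries

Let $\mathcal D$ be a distribution over $\mathcal X\times[0,1]$ and let $f^*(x)=\mathbb E[y\mid x]$. All sets and functions are measurable, and every hypothesis class contains the constants in $[0,1]$. The *excess error* of a model $f$ is
$$\mathrm{exc}(f)=\mathbb E[(f-y)^2]-\mathbb E[(f^*-y)^2]=\mathbb E[(f-f^*)^2].$$

A *weighting* is a function $w:\mathcal X\to[0,1]$, and its *mass* is $\mathbb E[w]$. We write $\mathbb E_w[\phi]=\mathbb E[w\phi]/\mathbb E[w]$, define $\mathrm{Var}_w$ accordingly, and identify sets with their indicators. The *advantage* of $h$ on $w$ is its improvement over the best constant:
$$\mathrm{adv}_w(h)=\mathrm{Var}_w(y)-\mathbb E_w[(h-y)^2]=\mathrm{Var}_w(f^*)-\mathbb E_w[(h-f^*)^2].$$

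**Definition 2.1 (Weak Learning).** Let $0<\gamma\le\sigma\le1$ and $0\le\rho\le1$. A class $\mathcal H$ satisfies the *$(\sigma,\gamma,\rho)$-weak learning condition* if for every set $S$ with $\Pr[S]>\rho$ and $\mathrm{Var}_S(f^*)>\sigma$, some $h\in\mathcal H$ has $\mathrm{adv}_S(h)>\gamma$. It satisfies the *weighted* condition if the same holds for all weightings.

The case $\sigma=\gamma$ is Definition 5.3 of GHKRS. Taking $\rho=0$ as well gives their Definition 4.5.

**Definition 2.2 (Multicalibration and Swap Regret).** A model $f:\mathcal X\to[0,1]$ with countable range is *multicalibrated* with respect to $\mathcal H$ if $\mathbb E[h(x)(y-v)\mid f=v]=0$ for every $h\in\mathcal H$ and every $v$ with $\Pr[f=v]>0$. Its *swap regret* is $\mathrm{Reg}(f)=\sum_v\Pr[f=v]\,\mathrm{reg}_v$, where
$$\mathrm{reg}_v=\sup_{h\in\mathcal H}\mathbb E[(v-y)^2-(h-y)^2\mid f=v].$$

LSBoost with grid size $m$ repeatedly replaces its model on each level set by the least squares fit from $\mathcal H$, and rounds the result to $\{0,1/m,\dots,1\}$. When a round lowers the error by less than $1/m$, it returns the model from before that round. We use two facts from GHKRS (Theorem 3.2 and the proof of Theorem 4.3):

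- If $\mathcal H$ is closed under affine transformations, every multicalibrated model has $\mathrm{Reg}(f)=0$.
- Rounding raises the error by at most $1/m$, so the output of LSBoost has $\mathrm{Reg}(f)\le2/m$.

**Definition 2.3 (Statistical Queries; Kearns, 1998).** A statistical query (SQ) algorithm of *cost* $Q$ adaptively chooses at most $Q$ functions $\phi:\mathcal X\times[0,1]\to[-1,1]$. For each, it receives an arbitrary number within $1/Q$ of $\mathbb E[\phi(x,y)]$. It may be randomized and may output any model. It *achieves* an error bound on a family of distributions if, for each member and each valid way of answering, it meets the bound with probability at least $1/2$.

We write $\mathrm{Lin}_n$ for the affine functions on $[0,1]^n$. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients.

## 3 Boosting Below the Threshold

A model may have many level sets, all too small for the weak learning condition to apply. We get around this by grouping level sets whose values are within $\sqrt\gamma$ of each other.

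**Theorem 3.1.** *Suppose $\mathcal H$ satisfies the $(\sigma,\gamma,\rho)$-weak learning condition. Then every $f:\mathcal X\to[0,1]$ with countable range satisfies*
$$\mathrm{exc}(f)\le\sigma+\frac{2\rho}{\sqrt\gamma}+\frac{5\,\mathrm{Reg}(f)}{\gamma}.$$
*In particular, LSBoost with $m\ge2/\gamma^2$ has excess error at most $\sigma+5\gamma+2\rho/\sqrt\gamma$.*

*Proof.* Partition $[0,1]$ into at most $2/\sqrt\gamma$ intervals of length at most $\sqrt\gamma$. Fix one of them, with midpoint $c$, and let $S$ be its preimage under $f$. Assume $\Pr[S]>0$, and define
$$\bar f=\mathbb E[y\mid f],\qquad e_S=\mathbb E_S[(f-\bar f)^2],\qquad R_S=\mathbb E_S[\mathrm{reg}_{f(x)}].$$
Since $\mathcal H$ contains the constants, $e_S\le R_S$. Since $S$ is a union of level sets, for every $h\in\mathcal H$ we have
$$\begin{aligned}
\mathbb E_S[(h-y)^2]&\ge\mathbb E_S[(f-y)^2]-R_S=\mathbb E_S[(\bar f-y)^2]+e_S-R_S,\\
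\mathrm{Var}_S(y)&\le\mathbb E_S[(\bar f-y)^2]+\mathbb E_S[(\bar f-c)^2]\le\mathbb E_S[(\bar f-y)^2]+2e_S+\gamma/2.
\end{aligned}$$
Hence $\mathrm{adv}_S(h)\le2R_S+\gamma/2$. By the weak learning condition, one of three cases holds.

1. $R_S>\gamma/4$. By Markov's inequality, such sets have total mass at most $4\,\mathrm{Reg}(f)/\gamma$.
2. $\Pr[S]\le\rho$. Such sets have total mass at most $2\rho/\sqrt\gamma$.
3. $\mathrm{Var}_S(f^*)\le\sigma$. Then $\mathbb E_S[(f-f^*)^2]=e_S+\mathbb E_S[(\bar f-f^*)^2]\le R_S+\sigma$.

We bound $(f-f^*)^2$ by $1$ in the first two cases and sum over $S$. ∎

**Remark 3.2.** For affine functions of coefficient norm at most $\Lambda$, this guarantee is available to SQ algorithms. The error of such a function on a level set is a combination of $O(n^2)$ bounded moments, with coefficients of total size at most $(\Lambda+1)^2$. Querying these moments to accuracy $1/(100m^2(\Lambda+1)^2)$ lets LSBoost reach $\mathrm{Reg}(f)=O(1/m)$ at cost $\mathrm{poly}(n,\Lambda,m)$. The weak hypotheses in all of our lower bounds have coefficient norm at most $2n$, so the upper and lower bounds apply to the same problem.

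## 4 A Hard Instance (For Multicalibration and Statistical Queries)

We now give a single construction and analyze it against both multicalibration and SQ algorithms.

**Theorem 4.1.** *Let $r,L$ be integers with $1\le L\le\min\{r/2,\sqrt r\}$, and let $\varepsilon=L/(256\sqrt r)$. Suppose that $0<\rho\le1$ and*
$$\rho/\sqrt\gamma\ge200\,(300r)^L,\qquad n\ge\gamma^{-5L}.$$
*Then there is a finite family of distributions on $[0,1]^n\times\{0,1\}$ with the following properties.*

1. *On each of them, $\mathrm{Lin}_n$ satisfies the weighted $(\gamma,\gamma,\rho)$-weak learning condition.*
2. *On each of them, some model with $\lceil16/\rho\rceil$ level sets is multicalibrated with respect to $\mathrm{Lin}_n$ and has excess error at least $\varepsilon$.*
3. *Every SQ algorithm that achieves excess error below $\varepsilon/2$ on the family has cost at least $n^{r/(18L)}$.*

**Corollary 4.2.** *Let $\kappa=\rho/\sqrt\gamma$ exceed a sufficiently large absolute constant, and let $n$ be sufficiently large. Consider the distributions on which $\mathrm{Lin}_n$ satisfies the $(\gamma,\gamma,\rho)$-weak learning condition.*

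1. *Achieving excess error below $1/512$ has SQ cost $n^{\Omega(\log\kappa/\log\log\kappa)}$.*
2. *Achieving excess error below $1/(3\sqrt\kappa)$ has SQ cost $n^{\Omega(\kappa)}$. Here $n\ge\gamma^{-5}$ suffices.*

*Proof.* For the first claim take $r=L^2$, where $L$ is the largest integer with $200(300L^2)^L\le\kappa$. For the second take $L=1$ and $r=\lfloor\kappa/60000\rfloor$. ∎

The rest of this section proves Theorem 4.1.

### 4.1 The Hidden Residual

We first build the residual $\ell$. Low degree polynomials will identify its large values by their signs, and yet have no correlation with it.

**Lemma 4.3.** *Let $r,L,\varepsilon$ be as in Theorem 4.1 and let $0<\delta\le1/32$. Set $k=12r$, $\tau=\delta/L$ and $\lambda=(16k)^{-2L}$. There are a probability density $\mu\le1/(4\tau)$ on $[0,1]^k$, a partition of $\{\mu>0\}$ into high, low and middle points, a function $\ell$, and polynomials $q_+,q_-$ such that:*

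*(a) $\ell=1/4$ on high points, $\ell=-1/4$ on low points, and $|\ell|\le\delta$ on middle points. Moreover $\int\mu\ell^2\ge\varepsilon$.*

*(b) If $z$ is uniform on $[0,1]^k$ and $T\subseteq[k]$ has $|T|\le r$, then $\mathbb E[\mu\mid z_T]=1$ and $\mathbb E[\mu\ell\mid z_T]=0$.*

*(c) $q_+$ is positive on high points and negative on low and middle points. Likewise, $q_-$ is positive on low points and negative on high and middle points.*

*(d) Both polynomials have degree $2L$ and coefficient norm at most $1$. They satisfy $\lambda\le|q_\pm|\le1$ on middle points, and $\lambda\tau\le|q_\pm|\le\tau$ on high and low points.*

*Proof.* Expectations in this proof are over uniform $z$. Let $s=z_1+\dots+z_k$.

*The density.* Define three functions on $\mathbb R$:
$$a_+=\tau^{-1}\mathbf 1_{\mathbb Z+[\tau,2\tau]},\qquad a_-=\tau^{-1}\mathbf 1_{\mathbb Z+[-2\tau,-\tau]},\qquad a_0=2\cdot\mathbf 1_{\mathbb Z+[1/4,3/4]}.$$
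They have disjoint supports, period $1$ and mean $1$. Integrating out a single coordinate shows that each of them satisfies
$$\mathbb E[a(s)\mid z_T]=1\quad\text{for every }T\subsetneq[k].\tag{1}$$
Let $\mu=(a_+(s)+a_-(s)+2a_0(s))/4$. This is a density bounded by $1/(4\tau)$, and it satisfies the first half of (b).

*The partition.* For $j\in\{0,\dots,k\}$, let $B_j=\{t\in\mathbb R:\tau\le|t-j|\le2\tau\}$. By (1), under the density $(a_+(s)+a_-(s))/2$ the coordinates are uniform and pairwise independent. So $s$ has variance $k/12=r$, and Chebyshev's inequality gives $|s-k/2|\le\sqrt{2r}$ with probability at least $1/2$.

This range meets at most $2\sqrt{2r}+9/8\le4\sqrt r$ of the sets $B_j$. Let $W$ index the $L$ most likely sets $B_j$, and let $B=\bigcup_{j\in W}B_j$. The event $s\in B$ has probability at least $L/(8\sqrt r)$ under this density, and hence at least $L/(16\sqrt r)$ under $\mu$.

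A point with $s\in B$ is *high* if $a_+(s)>0$ and *low* if $a_-(s)>0$. All other points of $\{\mu>0\}$ are *middle* points.

*The cancellation.* Let $F=(a_+-a_-)\mathbf 1_B$. We will cancel the low order marginals of $F(s)$ with a function of size $O(\delta)$ that lives on the support of $a_0$. With the convention $\hat F(\xi)=\int F(t)e^{-2\pi i\xi t}dt$, we have
$$|\hat F(\xi)|=\Big|\sum_{j\in W}e^{-2\pi i\xi j}\cdot\frac2\tau\int_\tau^{2\tau}\sin(2\pi\xi t)\,dt\Big|\le6\pi\delta|\xi|.$$
Define the real valued, square integrable functions
$$G(t)=\int_{-1/2}^{1/2}\hat F(\xi)e^{2\pi i\xi t}d\xi,\qquad R=F-a_0G.$$
Then $|G|\le3\pi\delta/2\le5\delta$.

The Fourier coefficients $c_j$ of $a_0$ satisfy $c_0=1$ and $|c_j|\le1$. The Fourier transform of $a_0G$ equals $c_j\hat F(\xi-j)$ on $|\xi-j|<1/2$. (To see this, replace $a_0$ by its Fejér means and pass to the limit in $L^2$.) Therefore $\hat R$ vanishes on $(-1/2,1/2)$, and $|\hat R(\xi)|\le12\pi\delta|\xi|$ elsewhere.

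Fix $T$ with $|T|\le r$, and let $k'=k-|T|\ge11r\ge22$. Given $z_T$, the variable $s$ is a shifted sum of $k'$ independent uniform variables. The Fourier transform of its density has modulus at most $(\pi|\xi|)^{-k'}$. By Plancherel's theorem,
$$\big|\mathbb E[R(s)\mid z_T]\big|\le2\int_{1/2}^\infty12\pi\delta\,\xi\,(\pi\xi)^{-k'}d\xi=\frac{6\pi\delta}{k'-2}\Big(\frac2\pi\Big)^{k'}\le\delta\Big(\frac2\pi\Big)^{11r}.$$

To remove this remainder we use the decomposition of Efron and Stein (1981). Let
$$R_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[R(s)\mid z_{T'}],\qquad P=\sum_{|T|\le r}R_T.$$
Then $\mathbb E[P\mid z_T]=\mathbb E[R(s)\mid z_T]$ whenever $|T|\le r$. There are at most $(ek/r)^r=(12e)^r$ sets of size at most $r$, so
$$|P|\le\delta\,\big(24e\,(2/\pi)^{11}\big)^r\le\delta.$$

Define $\ell$ on $\{\mu>0\}$ by
$$16\,\mu\ell=F(s)-a_0(s)\big(G(s)+P\big)=R(s)-a_0(s)P,$$
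and set $\ell=0$ elsewhere. The identity then holds on the whole cube. It gives $\ell=\pm1/4$ on high and low points. On middle points, $\ell$ is either $0$ or $-(G+P)/8$, so $|\ell|\le\delta$. Also $\int\mu\ell^2\ge\frac1{16}\cdot\frac{L}{16\sqrt r}=\varepsilon$. This proves (a).

If $|T|,|T'|\le r$ then $T\cup T'\ne[k]$, so (1) gives $\mathbb E[a_0(s)R_{T'}\mid z_T]=\mathbb E[R_{T'}\mid z_T]$. Summing over $T'$, we obtain
$$16\,\mathbb E[\mu\ell\mid z_T]=\mathbb E[R(s)-P\mid z_T]=0.$$
This completes (b).

*The polynomials.* Let
$$q_\pm(z)=-\prod_{j\in W}\frac{(s-j)(s-j\mp1/8)}{8k^2}.$$
The factor of $q_+$ indexed by $j$ is negative exactly when $s\in(j,j+1/8)$. For $q_-$ the corresponding interval is $(j-1/8,j)$. Since $2\tau\le1/16$, this proves (c).

Each factor has coefficient norm at most $1$, and hence absolute value at most $1$ on the cube. On $\{\mu>0\}$, its numerator has absolute value at least $1/32$ if $s\notin B_j$, and between $\tau/16$ and $\tau$ if $s\in B_j$. Multiplying these bounds proves (d). ∎

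### 4.2 The Distributions

Let $m=\lceil16/\rho\rceil$, so that $16\le m\le17/\rho$, and apply Lemma 4.3 with $\delta=1/(2m)$. By Bertrand's postulate there is a prime $p$ with $n^{1/(5L)}/2<p\le n^{1/(5L)}$. The hypotheses of Theorem 4.1 give $p>1/(2\gamma)$ and $\gamma^{-1/2}\ge200(300r)^L/\rho$. These imply
$$p>k,\qquad p\ge1/\tau=2mL,\qquad p\ge64/\varepsilon^2.\tag{2}$$

An example is described by a pair $(u,z)$, where
$$u\in U=\{1/4+i\delta:0\le i<m\},\qquad z\in[0,1]^{[k]\times\mathbb F_p}.$$
Its feature vector $x$ lists the products of the indicators $\mathbf 1[u=u']$, for $u'\in U$, with all monomials in $z$ of degree at most $2L$. There are at most $m(kp+1)^{2L}\le p^{4L+1}\le n$ such features, and we pad with zeros. The vector $x$ determines $(u,z)$. A member of $\mathrm{Lin}_n$ amounts to a separate polynomial in $z$, of degree at most $2L$, for each value of $u$.

We hide the residual using the design of Nisan and Wigderson (1994). Let $\mathcal J$ consist of the graphs over $[k]$ of the polynomials of degree at most $r$ over $\mathbb F_p$. These are $p^{r+1}$ subsets of $[k]\times\mathbb F_p$, each of size $k$. Any two share at most $r$ elements.

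For $J\in\mathcal J$, the distribution $\mathcal D_J$ is defined as follows.

- Draw $u$ uniformly from $U$.
- Independently draw $z$ with density $\mu(z_J)$.
- Draw $y\in\{0,1\}$ with mean $f^*=u+\ell(z_J)$, which lies in $[0,1]$.

*Proof of Theorem 4.1(2).* Take the model $f=u$. A monomial of degree at most $2L\le r$ depends on at most $r$ coordinates. So Lemma 4.3(b) gives $\mathbb E[h\cdot(y-u)\mid u]=\mathbb E[h\ell\mid u]=0$ for all $h\in\mathrm{Lin}_n$. The excess error is $\mathbb E[\ell^2]\ge\varepsilon$. ∎

**Remark 4.4.** The same calculation shows that least squares returns $u$ on every set defined in terms of $u$. If LSBoost starts from a constant, all of its iterates are therefore functions of $u$ almost surely. All of them have excess error at least $\varepsilon$, whatever the grid size.

### 4.3 Analysis of the Weak Learner

We show that each constant prediction can be improved on most points by one linear function, which does no harm on the remaining points.

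**Lemma 4.5.** *Fix $J\in\mathcal J$ and $v\in[-1,1]$. There is an $h_v\in\mathrm{Lin}_n$, of coefficient norm at most $2n$, such that*
$$I=(f^*-v)^2-(f^*-h_v)^2$$
*is nonnegative almost surely under $\mathcal D_J$, and is at least $2\gamma$ outside a set of mass at most $\rho/2$.*

*Proof.* Write $h_v=v+g$ and $d=u-v$, so that $I=g\,(2(d+\ell)-g)$. We may choose $g$ separately for each $u$. If $g$ has the same sign as $d+\ell$ and $|g|\le|d+\ell|$, then
$$I\ge|g|\,|d+\ell|.\tag{3}$$

Call $u$ *exceptional* if $|d|<2\delta$ or $\big||d|-1/4\big|<\delta$. There are at most $8$ exceptional values, of total mass at most $8/m\le\rho/2$. For these we take $g=0$.

For the other values with $d>0$ there are three cases. In the first two, $d+\ell$ is negative on low points and positive elsewhere, so it has the same sign as $-q_-(z_J)$.

1. If $2\delta\le d\le1/8$, take $g=-\delta q_-$. On middle points, $|d+\ell|\ge\delta$ and $\lambda\delta\le|g|\le\delta$. On high and low points, $|d+\ell|\ge1/8$ and $\lambda\tau\delta\le|g|\le\tau\delta$.
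2. If $1/8<d\le1/4-\delta$, take $g=-q_-/16$. On middle points, $|d+\ell|\ge1/16$ and $\lambda/16\le|g|\le1/16$. On high and low points, $|d+\ell|\ge\delta$ and $\lambda\tau/16\le|g|\le\delta$.
3. If $d\ge1/4+\delta$, take $g=\delta$. Here $d+\ell\ge\delta$ everywhere.

For $d<0$ we symmetrically take $\delta q_+$, $q_+/16$ and $-\delta$. In every case (3) applies, and gives
$$I\ge\frac{\lambda\tau\delta}{16}=\frac{1}{64Lm^2(192r)^{2L}}\ge\frac{2\rho^2}{200^2(300r)^{2L}}\ge2\gamma.$$
The second inequality uses $m\le17/\rho$, $128\cdot17^2\le200^2$ and $L\cdot192^{2L}\le300^{2L}$. Finally, each of the $m$ polynomials $v+g$ has coefficient norm at most $2$. ∎

*Proof of Theorem 4.1(1).* Let $w$ have mass greater than $\rho$, and let $v=\mathbb E_w[f^*]$. The exceptional set carries less than half of the mass of $w$. Hence $\mathrm{adv}_w(h_v)=\mathbb E_w[I]>\gamma$. ∎

### 4.4 Analysis Against Statistical Queries

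We use the orthogonality argument of Blum et al. (1994).

*Proof of Theorem 4.1(3).* Let $\mathcal D_0$ be the distribution in which $(u,z)$ is uniform and $y\in\{0,1\}$ has mean $u$. Write $\mathbb E_0$ and $\mathbb E_J$ for expectations under $\mathcal D_0$ and $\mathcal D_J$. The density of $\mathcal D_J$ with respect to $\mathcal D_0$ is $1+\Delta_J$, where
$$\Delta_J=\big(\mu(z_J)-1\big)+\mu(z_J)\,\ell(z_J)\,\frac{y-u}{u(1-u)}.$$
This density is at most $2\mu\le1/\tau\le p$, so $\mathbb E_0[\Delta_J^2]\le p$.

Let $J\ne J'$. Under $\mathcal D_0$, conditionally on $(u,y,z_{J\cap J'})$, the variables $\Delta_J$ and $\Delta_{J'}$ are independent. By Lemma 4.3(b) they have conditional mean zero. So the functions $\Delta_J$ are orthogonal, and Bessel's inequality gives, for every $\phi$ with $|\phi|\le1$,
$$\sum_{J\in\mathcal J}\big(\mathbb E_J[\phi]-\mathbb E_0[\phi]\big)^2\le p.\tag{4}$$

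Consider an algorithm of cost $Q$. On $\mathcal D_J$, we answer a query $\phi$ with $\mathbb E_0[\phi]$ whenever that is valid, and with $\mathbb E_J[\phi]$ otherwise.

Fix the algorithm's randomness, and consider the run in which every answer is $\mathbb E_0[\phi]$. Let $f$ be its output. We may assume that $f$ takes values in $[0,1]$, since clipping does not raise the excess error. Let $\phi_0=(f-u)(y-u)$, which satisfies $\mathbb E_0[\phi_0]=0$.

By (4), for all but $p(Q^3+16/\varepsilon^2)$ choices of $J$, every answer in this run is valid and $\mathbb E_J[\phi_0]\le\varepsilon/4$. For these $J$ the algorithm outputs $f$, and its excess error is
$$\mathbb E_J[(f-u-\ell)^2]\ge\mathbb E_J[\ell^2]-2\,\mathbb E_J[\phi_0]\ge\varepsilon/2.$$

Averaging over $J$ and the randomness, success probability $1/2$ requires $Q^3+16/\varepsilon^2\ge p^r/2$. By (2), this gives $Q^3\ge p^r/4$. Since $r\ge2$ and $n^{1/(5L)}\ge1/\gamma\ge4^6$, we conclude that
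$$Q^3\ge\big(n^{1/(5L)}/4\big)^r\ge n^{r/(6L)}.\qquad∎$$

## 5 Tightness Below the Threshold

We now show that the term $\rho/\sqrt\gamma$ in Theorem 3.1 is needed even when it is small. The idea is to place the hard instance on a small part of the domain.

**Theorem 5.1.** *For every integer $t\ge1$ there is a $c>0$ such that the following holds whenever $0<\gamma\le c$, $0<\rho\le1$ and $n\ge\gamma^{-5}$. There is a finite family of distributions on which $\mathrm{Lin}_n$ satisfies the weighted $(2\gamma,\gamma,\rho)$-weak learning condition, such that:*

1. *Each has a multicalibrated model with excess error at least $c\min\{1,\rho/\sqrt\gamma\}$.*
2. *No SQ algorithm of cost $n^t$ achieves excess error below $c\min\{1,\rho/\sqrt\gamma\}$ on the family.*

*Proof.* Let $L=1$, $r=36t$ and $\rho'=60000\,r\sqrt{4\gamma}$. For small $c$ we have $\rho'\le1$ and $2\gamma\le1/64$. Take the family from Theorem 4.1 in dimension $n-1$, with $4\gamma$ and $\rho'$ in place of $\gamma$ and $\rho$.

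Let $\beta=\min\{1,\rho/\rho'\}$. With probability $\beta$, draw $(x,y)\sim\mathcal D_J$ and output features $(x,1)$ and label $(1+y)/2$. Otherwise output the origin with label $0$. Below, $f^*$ refers to this new distribution. For every $h\in\mathrm{Lin}_{n-1}$ there is an $\tilde h\in\mathrm{Lin}_n$ that vanishes at the origin and equals $(1+h(x))/2$ at $(x,1)$.

Let $w$ have mass greater than $\rho$ and $\mathrm{Var}_w(f^*)>2\gamma$. Let $v=\mathbb E_w[f^*]$. We consider two cases.

- Suppose $v>1/8$, and take $h=h_{2v-1}$ from Lemma 4.5. At the origin, $\tilde h$ improves on $v$ by $v^2\ge2\gamma$. Elsewhere it improves by $I/4\ge0$, which is at least $2\gamma$ outside a set of mass at most $\beta\rho'/2\le\rho/2$. So $\mathrm{adv}_w(\tilde h)>\gamma$.
- Suppose $v\le1/8$, and take $h=u$. Then $\tilde u$ is exact at the origin. Elsewhere $|f^*-\tilde u|\le1/8$ and $f^*-v\ge3/8$. So $\mathrm{adv}_w(\tilde u)\ge\frac89\mathrm{Var}_w(f^*)>\gamma$.

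This proves the weak learning condition. The model $\tilde u$ is multicalibrated, since the origin forms its own level set. Its excess error is at least $\beta\varepsilon/4$.

A query to the new distribution can be answered with one query to $\mathcal D_J$. A model $f$ with excess error below $\beta\varepsilon/8$ yields the model $2f(\cdot,1)-1$, which has excess error below $\varepsilon/2$ on $\mathcal D_J$. By Theorem 4.1, achieving this costs at least $(n-1)^{2t}>n^t$. Finally, $\beta\varepsilon/8\ge c\min\{1,\rho/\sqrt\gamma\}$ for small $c$. ∎

Theorem 5.1 takes $\sigma=2\gamma$. On nonatomic distributions some slack is necessary, because below the threshold the condition with $\sigma=\gamma$ is a realizability assumption. This includes the case $\rho=0$. Let $\mathrm{clip}(h)$ denote $h$ truncated to $[0,1]$.

**Theorem 5.2.** *Suppose the distribution of $x$ is nonatomic and $\mathrm{Var}(f^*)>\gamma$. Suppose $\mathcal H$ has finite pseudodimension and satisfies the $(\gamma,\gamma,\rho)$-weak learning condition for some $\rho<\sqrt\gamma$. Then*
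$$\inf_{h\in\mathcal H}\mathrm{exc}(\mathrm{clip}(h))=0.$$
*If $\mathcal H=\mathrm{Lin}_n$, then $f^*$ is almost surely equal to an affine function.*

*Proof.* We use two standard results.

- A class of $[0,1]$-valued functions of finite pseudodimension is totally bounded in $L^1$ of every probability measure (Haussler, 1992).
- Given a nonatomic measure, a weighting $w$ and finitely many integrable functions $\phi_i$, some set $S$ has $\mathbb E[\mathbf 1_S\phi_i]=\mathbb E[w\phi_i]$ for all $i$. This is a form of Lyapunov's convexity theorem (Dvoretzky et al., 1951).

Since $\gamma<\mathrm{Var}(f^*)\le1/4$, we can partition $[0,1]$ into at most $1/\sqrt\gamma$ intervals of length less than $2\sqrt\gamma$. The preimage $A$ of one of them under $f^*$ has $\Pr[A]\ge\sqrt\gamma>\rho$ and $\mathrm{Var}_A(f^*)<\gamma$.

For $t\in[0,1]$, let $w_t=(1-t)\mathbf 1_A+t$ and $V(t)=\mathrm{Var}_{w_t}(f^*)$. Each $w_t$ has mass greater than $\rho$. The function $V$ is continuous, with $V(0)<\gamma<V(1)$. Let $t_0\in(0,1)$ be the largest solution of $V(t)=\gamma$. Given $\eta>0$, choose $t>t_0$ with $\gamma<V(t)<\gamma+\eta$.

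Clipping does not increase pseudodimension, so the class $\{(\mathrm{clip}(h)-f^*)^2:h\in\mathcal H\}$ has a finite $\eta$-net in $L^1$. Choose a set $S$ that matches $w_t$ on this net and on the functions $1$, $f^*$ and $(f^*)^2$. Then $\Pr[S]>\rho$ and $\mathrm{Var}_S(f^*)=V(t)$. So weak learning supplies an $h$ with $\mathbb E_S[(h-f^*)^2]<V(t)-\gamma<\eta$. For $\phi=(\mathrm{clip}(h)-f^*)^2$ we obtain
$$t_0\,\mathbb E[\phi]\le\mathbb E[w_t\phi]\le\mathbb E[\mathbf 1_S\phi]+2\eta\le3\eta.$$
Since $t_0$ does not depend on $\eta$, the first claim follows.

For $\mathrm{Lin}_n$, choose $S$ instead to match $w_t$ on all products of two of the functions $1,f^*,x_1,\dots,x_n$, including squares. The same argument gives $t_0\,\mathrm{exc}(h)\le\eta$ without clipping. The second claim follows because a finite dimensional subspace of $L^2$ is closed. ∎

## 6 Smooth Boosting With Two Labels

Suppose now that each example is a triple $(x,y,y')$, where $y$ and $y'$ are independent and identically distributed given $x$. We will use $y'$ to decide whether to keep an example, and pass $(x,y)$ unchanged to the weak learner. Keeping examples with probability $\omega(x,y')$ produces the weighting $w(x)=\mathbb E[\omega\mid x]$.

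This weighting can depend on $f^*(x)$ even though we do not know $f^*$. We use it to tilt a wide range of level sets until they all appear to have the same label mean. The weak learner can then gain nothing by repeating what we already know.

The algorithm maintains estimates $(f,e)$ of $(f^*,(f^*)^2)$, with values in the convex set $K=\{(a,b):a^2\le b\le a\}$. Given $\psi:\mathcal X\to\mathbb R^2$, the operation $\mathrm{Update}(\psi)$ is the usual projected step:
$$(f,e)\leftarrow\mathrm{Proj}_K\big((f,e)+\eta\psi\big),\qquad\eta=\frac{\mathbb E\langle\psi,(y-f,\;yy'-e)\rangle}{\mathbb E\|\psi\|^2}.$$

**Algorithm 1: PairBoost$(\varepsilon)$.** Start with $f=e=0$, and let $M=\lceil4/\varepsilon\rceil$. While $\mathbb E[(y-f)(y'-f)]>\varepsilon$:

1. Let $\nu=e-f^2$. If $\mathbb E[\nu]<\varepsilon/2$, run $\mathrm{Update}((-2f,1))$ and begin the next iteration.
2. Choose $v\in\{1/M,2/M,\dots,1\}$ to maximize the mass of $A=\{\nu\ge\varepsilon/4,\ |f-v|\le\nu/2\}$. If $\mathbb E_A[(y-v)(y'-v)]<\varepsilon/8$, run $\mathrm{Update}(\mathbf 1_A\cdot(-2v,1))$ and begin the next iteration.
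3. Let $\theta=(f-v)/\nu$ on $A$, and define
$$\omega=\tfrac12\mathbf 1_A\cdot\big(1-\theta(y'-f)\big),\qquad b=\tfrac12\mathbf 1_A\cdot\big(1+\theta(f+v),\,-\theta\big).$$
Keep each example with probability $\omega$. Let $h\in\mathcal H$ minimize squared error on the kept pairs $(x,y)$, and run $\mathrm{Update}((h-v)b)$.

When the loop ends, output $f$.

**Theorem 6.1.** *Suppose $\mathcal H$ satisfies the weighted $(\sigma,\gamma,\rho)$-weak learning condition, and let $50\max\{\sigma,\rho\}\le\varepsilon\le1$. Then PairBoost$(\varepsilon)$ halts after $O(\varepsilon^{-3}+(\gamma\varepsilon)^{-1})$ iterations with $\mathrm{exc}(f)\le\varepsilon$. It solves at most $320/(\gamma\varepsilon)$ regression problems, each on a weighting of mass at least $\varepsilon/32$.*

*Proof.* Since $\mathbb E[(y-f)(y'-f)]=\mathrm{exc}(f)$, the output is accurate if the algorithm halts.

Let $\Delta=(\Delta_1,\Delta_2)=(f^*-f,\,(f^*)^2-e)$, and define the potential $\Phi=\mathbb E\|\Delta\|^2\le2$. Projection onto $K$ does not increase the distance to $(f^*,(f^*)^2)\in K$. So $\mathrm{Update}(\psi)$ lowers $\Phi$ by at least
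$$(\mathbb E\langle\psi,\Delta\rangle)^2\big/\,\mathbb E\|\psi\|^2.\tag{5}$$
We will also use the following identity, which holds pointwise for every $c$:
$$(f^*-c)^2=(f-c)^2+\nu+\langle(-2c,1),\Delta\rangle.\tag{6}$$

*Step 1.* By (6) with $c=f$, an update in this step has $\mathbb E\langle\psi,\Delta\rangle=\mathrm{exc}(f)-\mathbb E[\nu]>\varepsilon/2$. Since $\|\psi\|^2\le5$, it lowers $\Phi$ by at least $\varepsilon^2/20$.

*Step 2.* Since $\nu\le f(1-f)$, the interval $[f-\nu/2,f+\nu/2]$ lies in $(0,1)$ whenever $\nu>0$. If $\nu\ge\varepsilon/4$, it contains at least $\lfloor\nu M\rfloor\ge\nu M/2$ of the candidates for $v$. Averaging over the candidates gives
$$\Pr[A]\ge\tfrac12\,\mathbb E\big[\nu\,\mathbf 1[\nu\ge\varepsilon/4]\big]\ge\varepsilon/8.$$
By (6) with $c=v$, an update in this step has $\mathbb E\langle\psi,\Delta\rangle\le-\Pr[A]\,\varepsilon/8$. Since $\mathbb E\|\psi\|^2\le5\Pr[A]$, it lowers $\Phi$ by at least $\varepsilon^3/2560$.

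*Step 3.* On $A$ we have $|\theta|\le1/2$, so both $\omega$ and $w=\frac12(1-\theta(f^*-f))$ lie in $[1/4,3/4]$. Because the test in Step 2 did not trigger an update,
$$\mathbb E[w]\ge\varepsilon/32>\rho,\qquad\mathbb E_w[(f^*-v)^2]\ge\varepsilon/24>2\sigma.$$
If $\mathrm{Var}_w(f^*)>\sigma$, then weak learning applies to $w$. Otherwise $(\mathbb E_w[f^*]-v)^2>\sigma\ge\gamma$, and the constant $\mathbb E_w[f^*]$ improves on $v$ by more than $\gamma$. In either case, $g=h-v$ satisfies
$$\mathbb E_w[g(f^*-v)]>\tfrac12\big(\gamma+\mathbb E_w[g^2]\big)\ge\sqrt{\gamma\,\mathbb E_w[g^2]}.$$

It remains to turn this correlation into progress. On $A$ we have
$$f^*-v=\Delta_1+\theta\nu,\qquad(f^*-f)(f^*-v)=\Delta_2-(f+v)\Delta_1+\nu.$$
Subtracting $\theta$ times the second identity from the first cancels the terms in $\nu$, and leaves
$$w\cdot(f^*-v)=\langle b,\Delta\rangle.$$
Also $\|b\|^2\le\frac{17}{16}\mathbf 1_A\le5w$. By (5) with $\psi=gb$, the potential falls by at least
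$$\frac{\mathbb E[wg(f^*-v)]^2}{5\,\mathbb E[wg^2]}\ge\frac{\gamma\,\mathbb E[w]}5\ge\frac{\gamma\varepsilon}{160}.$$
Since $0\le\Phi\le2$, the bounds on iterations and regression problems follow. ∎

**Remark 6.2.** If the labels are noiseless, then $y'=y$ is a valid second label, and Theorem 6.1 applies to ordinary examples. The threshold at $\rho=\Theta(\sqrt\gamma)$ therefore comes from having a single noisy label per example, rather than from the labels being real valued.
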